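# A Short Proof of the Stability Theorems for an Integrated Multistage Stochastic Programming and Markov Decision Process Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen and Xu bound the change in the optimal value and the optimal solutions of an integrated MSP-MDP model when its endogenous or exogenous distribution is perturbed. We derive these bounds from one coupling inequality. Its proof projects a policy of one problem onto the constraints of the other and then fixes the auxiliary randomness. It needs no nested reformulation, no regularity of value functions and no intermediate problems perturbed one stage at a time. The optimal value bounds are obtained at full strength, one of them with a lower order of transport discrepancy. The solution bounds and one Lipschitz constant are false as printed. We prove corrected versions and give a counterexample for each correction.

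**Key words.** Multistage stochastic optimization, Markov decision process, bicausal coupling, Kantorovich metric, stability analysis.

## 1 Introduction

Multistage stochastic programming (MSP) and Markov decision processes (MDP) describe sequential decisions in complementary ways. The first emphasizes a history-dependent data process, and the second a controlled state driven by noise. Yang, Chen and Xu [15] combine the two, calling the data process exogenous and the noise endogenous. Their main result is a set of error bounds for perturbations of these two uncertainties, stated in [15, Theorems 4.1, 5.1, 5.3, 5.4 and 5.5].

Such bounds have a long history. Heitsch et al. [6] treat linear programs by means of a filtration distance. Pflug and Pichler [11] move decisions across a coupling by conditional expectation, which requires convexity and a fixed feasible set. Kiszka and Wozabal [9] allow random constraints in linear Markovian problems. Hinderer [7] studies the Lipschitz continuity of MDP value functions. The analysis in [15] first establishes a nested reformulation and the Lipschitz continuity of its value functions. It then obtains the Kantorovich bounds by telescoping over intermediate problems, once for each uncertainty, and treats solution sets by further arguments.

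We show that one forward argument suffices, and its ingredients are known. Recursive projection of a policy appears in [6]. The closest precedent is the proof of [15, Theorem 5.1], which combines such a projection with randomized policies. The error bound under the Slater condition is due to Robinson [13]. Realizing a causal coupling by auxiliary randomness is standard in adapted transport; see [2, 4]. The comparison of conditional distributions in Section 5.2 follows Mirkov and Pflug [10] and Pflug and Pichler [12, Theorem 1.6 and Proposition 1.10]. Our contributions are as follows.

- **A single estimate.** Theorem 3.1 compares optimal values and optimal solutions under any bicausal coupling, with both uncertainties perturbed at once. Each stability bound then follows by choosing a coupling and summing a scalar recursion. No result of [15] is used.

- **Optimal values.** We prove [15, Theorems 4.1(i), 5.1 and 5.4(ii)] under the same or weaker hypotheses. For linearly growing Lipschitz moduli, the order of the discrepancy drops from $3T+1$ to $2T+1$.

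- **Optimal solutions and value functions.** We prove the remaining assertions with four corrections, which Section 5.3 shows to be necessary.
  1. A two-sided bound needs the growth condition for both laws. This is assumed in Theorems 5.3 and 5.5 of [15], but omitted in its Theorem 4.1(ii).
  2. The supremum over optimal solutions belongs outside the expectation, which is also what the proofs in [15] estimate. For unique solutions there is no difference.
  3. With nonconstant moduli, all terms in [15, Theorem 5.3] must refer to the same coupling.
  4. The constants in [15, Theorems 5.4(i) and 5.5] need the amplification factor $1+L_{Q_t}$ per stage.

Section 2 recalls the model, and Section 3 proves the basic estimate. Sections 4 and 5 apply it to endogenous and exogenous perturbations, and Section 6 concludes. Appendix B states the three textbook facts (B1)–(B3) on measurability that we use.

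All norms are infinity norms. We write $d(x,B)$ for the distance from a point to a set, $\mathbb H$ for the Hausdorff distance, and $y_{[t]}=(y_1,\dots,y_t)$. Policies are set in boldface. A tilde marks an object of the perturbed problem.

## 2 The integrated MSP-MDP model

### 2.1 Setup

A *scenario* $\omega=(\xi,\zeta)$ consists of exogenous vectors $\xi_1,\dots,\xi_T$ and endogenous vectors $\zeta_0,\dots,\zeta_T$. Its law is $\mu=P\otimes Q$. Here $\zeta$ has law $P=P_0\otimes\dots\otimes P_T$, and $\xi$ has law $Q$ with conditional distributions $Q_t(\cdot\mid\xi_{[t-1]})$. We group the data in the order in which they are observed:
$$\omega_t=(\zeta_{t-1},\xi_t)\quad(1\le t\le T),\qquad \omega_{T+1}=\zeta_T .$$

The initial state $s_0$ is fixed. A trajectory $x=(x_0,\dots,x_T)$ generates the states and the total cost
$$s_{t+1}=S_t(s_t,x_t,\xi_{[t]},\zeta_t),\qquad F(x,\omega)=\sum_{t=0}^T C_t(s_t,x_t,\xi_{[t]},\zeta_t).$$
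It is *feasible for* $\omega$ if $x_0$ lies in a fixed set $\mathcal X_0$ and, for $t\ge1$,
$$x_t\in\mathcal X_t(h_t):=\{y: g_t(s_t,y,x_{t-1},\xi_{[t]})\le0\},\qquad h_t:=(s_t,x_{t-1},\xi_{[t]}).$$
The function $g_t$ is the maximum of the finitely many constraint functions of stage $t$.

A *policy* is a Borel map $\boldsymbol x$ such that $\boldsymbol x(\omega)$ is feasible for $\omega$ and $\boldsymbol x_t$ depends only on $\omega_{[t]}$. In particular, $\boldsymbol x_0$ is constant. The problem is
$$\vartheta:=\inf_{\boldsymbol x}J(\boldsymbol x),\qquad J(\boldsymbol x):=\mathbb E_\mu F(\boldsymbol x(\omega),\omega).\tag{2.1}$$
These policies form the set $\mathcal X$ of $(\xi_{[t]},\zeta_{[t-1]})$-measurable decisions in [15, Section 2.1]. That paper also writes decisions as feedback rules of $h_t$, which gives the same optimal value (Proposition A.1). The perturbed problem has law $\tilde\mu=\tilde P\otimes\tilde Q$, objective $\tilde J$ and value $\tilde\vartheta$.

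### 2.2 Couplings and distances

A joint law $\pi$ of $(\omega,\tilde\omega)$ is a *bicausal coupling* if, for every $t$ and given $(\omega_{[t-1]},\tilde\omega_{[t-1]})$, the block $\omega_t$ has its $\mu$-conditional law given $\omega_{[t-1]}$, and $\tilde\omega_t$ has its $\tilde\mu$-conditional law given $\tilde\omega_{[t-1]}$; see [3]. The set $\Pi(Q,\tilde Q)$ of bicausal couplings of $\xi$ and $\tilde\xi$ is defined in the same way. As in [15], put
$$\Delta_L(Q,\tilde Q)=\inf_{\pi\in\Pi(Q,\tilde Q)}\mathbb E_\pi\big[L(\xi,\tilde\xi)\|\xi-\tilde\xi\|\big],\qquad w=\max\{1,\|\xi\|,\|\tilde\xi\|\},$$
and write $\Delta_p$ for the case $L=w^{p-1}$. The Kantorovich metric $\mathsf d_K$ of two laws is the minimum of $\mathbb E\|Y-\tilde Y\|$ over all their couplings.

Let $\mathcal X^*(\omega)$ be the set of optimal trajectories in scenario $\omega$, that is, those whose decisions attain the minimum in the dynamic programming recursion at each stage. The proofs use only what the growth condition below presupposes: this set is nonempty and $d(x,\mathcal X^*(\omega))$ is measurable. The *growth condition for $\mu$*, with $\beta>0$ and $\nu\ge1$, is
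$$J(\boldsymbol x)-\vartheta\ge\beta\,m(\boldsymbol x)^\nu\ \text{ for all policies }\boldsymbol x,\qquad m(\boldsymbol x):=\mathbb E_\mu\, d(\boldsymbol x(\omega),\mathcal X^*(\omega)).\tag{2.2}$$
Solutions are compared through
$$\mathbb D_\pi:=\sup_{\tilde{\boldsymbol x}\text{ optimal for }\tilde\mu}\mathbb E_\pi\,d(\tilde{\boldsymbol x}(\tilde\omega),\mathcal X^*(\omega)).$$
Let $\mathbb H_\pi$ be the larger of $\mathbb D_\pi$ and its counterpart with the two problems exchanged. When optimal trajectories are unique, $\mathbb D_\pi$ and $\mathbb H_\pi$ both equal the expression $\mathbb E_\pi\mathbb H(\mathcal X^*(\omega),\tilde{\mathcal X}^*(\tilde\omega))$ printed in [15].

## 3 Specifications and a basic estimate for problem (2.1)

The first two assumptions are in force throughout.

**Assumption 3.1 (Well-definedness).** The maps $C_t$ and $S_t$ are Borel, and $g_t$ is continuous. Under each of the two laws, the stage costs along feasible trajectories are bounded below by an integrable function of the scenario, and the optimal value is finite.

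**Assumption 3.2 (Slater condition and boundedness).** For $t\ge1$, the function $g_t$ is convex in the current decision. There are $A,\rho>0$ such that each $\mathcal X_t(h)$ has diameter at most $A$ and contains a point at which $g_t\le-\rho$.

The third assumption concerns one pair of scenarios $(\omega,\tilde\omega)$. Put $a_t=\|\xi_{[t]}-\tilde\xi_{[t]}\|$, with $a_0=0$, and $b_t=\|\zeta_t-\tilde\zeta_t\|$.

**Assumption 3.3 (Lipschitz continuity at a pair).** There are nonnegative moduli $L_{C,t},L_S,L_{g,t}$, which may be Borel functions of the pair, such that, with $r=\|s-\tilde s\|+\|x-\tilde x\|$,
$$\begin{aligned}
|C_t(s,x,\xi_{[t]},\zeta_t)-C_t(\tilde s,\tilde x,\tilde\xi_{[t]},\tilde\zeta_t)|&\le L_{C,t}(r+a_t+b_t),\\
\|S_t(s,x,\xi_{[t]},\zeta_t)-S_t(\tilde s,\tilde x,\tilde\xi_{[t]},\tilde\zeta_t)\|&\le L_S(r+a_t+b_t),\\
|g_t(s,y,x,\xi_{[t]})-g_t(\tilde s,y,\tilde x,\tilde\xi_{[t]})|&\le L_{g,t}(r+a_t).
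\end{aligned}$$
For $C_0$ this is required only when $r=0$.

Assumptions 3.1 and 3.2 are contained in the standing hypotheses of [15], with stage $0$ included, as it tacitly is there. Assumption 4.1 of [15] gives our Assumption 3.3 for pairs with $\xi=\tilde\xi$. Its Assumption 5.1 gives it for pairs with $\zeta=\tilde\zeta$.

Let $\kappa_t=AL_{g,t}/\rho$. Starting from $p_0=q_0=0$, define
$$e_t=p_t+q_t+a_t+b_t,\qquad p_t=L_Se_{t-1},\qquad q_t=\kappa_t(p_t+q_{t-1}+a_t),\tag{3.1}$$
$$D=\max_{0\le t\le T}q_t,\qquad G=\sum_{t=0}^TL_{C,t}e_t .$$
The numbers $p_t$ and $q_t$ will bound the errors in the state and in the decision.

**Theorem 3.1 (Stability under a bicausal coupling).** *Let $\pi$ be a bicausal coupling of $\mu$ and $\tilde\mu$, and let Assumption 3.3 hold at $\pi$-almost every pair.*

*(i) $|\vartheta-\tilde\vartheta|\le\mathbb E_\pi G$.*

*(ii) If (2.2) holds for $\mu$, then*
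$$\mathbb D_\pi\le\mathbb E_\pi D+\Big(\frac2\beta\,\mathbb E_\pi G\Big)^{1/\nu}.$$
*If (2.2) holds for both laws, the same bound holds for $\mathbb H_\pi$.*

The proof rests on a deterministic estimate. By (B1) there is a Borel map $\mathrm{pr}_t(y,h)$ that selects a point of $\mathcal X_t(h)$ nearest to $y$. Given a trajectory $\tilde x$ feasible for $\tilde\omega$, its *projection* onto scenario $\omega$ is
$$z_0=\tilde x_0,\qquad z_t=\mathrm{pr}_t\big(\tilde x_t,(s_t,z_{t-1},\xi_{[t]})\big),$$
where $s_t$ is the state generated by $z$ under $\omega$. By construction, $z$ is feasible for $\omega$.

**Proposition 3.1 (Projection of a trajectory).** *If Assumption 3.3 holds at $(\omega,\tilde\omega)$, then $\|z-\tilde x\|\le D$ and $|F(z,\omega)-F(\tilde x,\tilde\omega)|\le G$.*

*Proof.* Fix $h$, abbreviate $g_t$ at $h$ to $g$, and let $\bar y$ be a Slater point. Suppose $g(y)\le\gamma$ with $\gamma\ge0$. By convexity, $y'=(\rho y+\gamma\bar y)/(\rho+\gamma)$ is feasible. Since $y-y'=(\gamma/\rho)(y'-\bar y)$, we get $d(y,\mathcal X_t(h))\le A\gamma/\rho$. The Lipschitz bound on $g_t$ now gives
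$$d\big(y,\mathcal X_t(s,x,\xi_{[t]})\big)\le\kappa_t\big(\|s-\tilde s\|+\|x-\tilde x\|+a_t\big)\quad\text{for }y\in\mathcal X_t(\tilde s,\tilde x,\tilde\xi_{[t]}).\tag{3.2}$$

We claim that $\|s_t-\tilde s_t\|\le p_t$ and $\|z_t-\tilde x_t\|\le q_t$. Both hold at $t=0$. If they hold at $t-1$, the Lipschitz bound on $S_{t-1}$ gives the first at $t$, and (3.2) with $y=\tilde x_t$ gives the second. Hence the costs at stage $t$ differ by at most $L_{C,t}e_t$. ∎

*Proof of Theorem 3.1.* Take $\omega\sim\mu$ and, independently, a vector $U=(U_1,\dots,U_{T+1})$ uniform on the unit cube. By (B2), we can define recursively
$$\tilde\omega_t=\phi_t(\omega_{[t]},\tilde\omega_{[t-1]},U_t)$$
with Borel maps $\phi_t$, so that $\tilde\omega_t$ has the same conditional law given $(\omega_{[t]},\tilde\omega_{[t-1]})$ as under $\pi$. Since $U$ is independent of $\omega$, the block $\omega_t$ has its $\mu$-conditional law given the joint past. By bicausality the same is true under $\pi$. Induction on $t$ shows that $(\omega,\tilde\omega)\sim\pi$.

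Let $\tilde{\boldsymbol x}$ be a policy, and let $z$ be the projection of $\tilde{\boldsymbol x}(\tilde\omega)$ onto $\omega$. Then $z_t$ is a Borel function of $(\omega_{[t]},U)$, and $z_0$ is constant. So each fixed value $U=u$ turns $z$ into an ordinary policy $\boldsymbol z^u$. Fubini's theorem and Proposition 3.1 give
$$\vartheta\le\int J(\boldsymbol z^u)\,du=\mathbb E F(z,\omega)\le\tilde J(\tilde{\boldsymbol x})+\mathbb E_\pi G.\tag{3.3}$$

*Part (i).* Take the infimum over $\tilde{\boldsymbol x}$ in (3.3). Then exchange the two problems, which leaves $D$ and $G$ unchanged.

*Part (ii).* Let $\tilde{\boldsymbol x}$ be optimal for $\tilde\mu$. By Jensen's inequality, (2.2), (3.3) and Part (i),
$$\beta\big(\mathbb E\,d(z,\mathcal X^*(\omega))\big)^\nu\le\int\beta\,m(\boldsymbol z^u)^\nu\,du\le\int\big(J(\boldsymbol z^u)-\vartheta\big)\,du\le2\,\mathbb E_\pi G .$$
Since $\|\tilde{\boldsymbol x}(\tilde\omega)-z\|\le D$, the triangle inequality gives the bound on $\mathbb D_\pi$. Exchanging the problems gives the bound on $\mathbb H_\pi$. ∎

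It remains to choose $\pi$ and to estimate $D$ and $G$. From now on, $L_C=\max_tL_{C,t}$, $L_g=\max_tL_{g,t}$ and $\kappa=AL_g/\rho$.

## 4 Quantitative stability with respect to endogenous uncertainty

Let $\tilde Q=Q$. Put $L_{T+1}=0$ and $\hat L_{T+1}=L_C$, and for $1\le t\le T$ put
$$L_t=(L_{C,t}+L_{t+1})(L_S+\kappa_t+\kappa_tL_S),\qquad \hat L_t=L_C+(L_C+L_{t+1})(1+\kappa)L_S .$$
These are the constants of [15, Theorem 4.1], where the symbol $L_{X,t}$ has the value $\kappa L_S$ assigned in the proof of that theorem.

**Theorem 4.1 (Stability under perturbation of $\zeta$).** *Let Assumption 3.3 hold with constant moduli at all pairs with $\xi=\tilde\xi$.*

*(i) $\displaystyle|\vartheta-\tilde\vartheta|\le\sum_{t=0}^T\hat L_{t+1}\,\mathsf d_K(P_t,\tilde P_t)$.*

*(ii) Let $\pi$ be a product of optimal couplings of the pairs $(P_t,\tilde P_t)$, with $\tilde\xi=\xi$ independent of them. There are constants $L_{X,k,t}$, depending only on $L_S$ and $\kappa_1,\dots,\kappa_T$, such that (2.2) for $\mu$ implies*
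$$\mathbb D_\pi\le\sum_{t=0}^T\sum_{k=t+1}^TL_{X,k,t}\,\mathsf d_K(P_t,\tilde P_t)+\Big(\frac2\beta\sum_{t=0}^T\hat L_{t+1}\,\mathsf d_K(P_t,\tilde P_t)\Big)^{1/\nu}.$$
*If (2.2) holds for both laws, the same bound holds for $\mathbb H_\pi$.*

*Proof.* The coupling $\pi$ is bicausal, with $a_t=0$ and $\mathbb E_\pi b_t=\mathsf d_K(P_t,\tilde P_t)$. Put $r_t=p_t+q_t$. By (3.1),
$$r_t\le(L_S+\kappa_t+\kappa_tL_S)\,r_{t-1}+(1+\kappa)L_S\,b_{t-1}.$$
Multiplying by $L_{C,t}+L_{t+1}$ gives
$$L_{C,t}r_t+(L_{t+1}r_t-L_tr_{t-1})\le(\hat L_t-L_C)\,b_{t-1}.$$
Summed over $t=1,\dots,T$, the bracketed terms on the left cancel, because $r_0=L_{T+1}=0$. Hence
$$G=\sum_{t=0}^TL_{C,t}(r_t+b_t)\le\sum_{t=0}^T\hat L_{t+1}b_t .$$
The recursion (3.1) is linear, so $q_k=\sum_{t<k}L_{X,k,t}b_t$ with nonnegative constant coefficients. Also $D\le\sum_kq_k$. Both parts now follow from Theorem 3.1. ∎

When optimal trajectories are unique, Part (ii) is [15, Theorem 4.1(ii)] as printed, with $H_t=2\hat L_{t+1}$.

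## 5 Quantitative stability with respect to exogenous uncertainty

Let $\tilde P=P$, and let Assumption 3.3 hold at all pairs with $\zeta=\tilde\zeta$, with moduli depending on $(\xi,\tilde\xi)$. Each $\pi\in\Pi(Q,\tilde Q)$ extends to a bicausal coupling of scenarios if we take $\tilde\zeta=\zeta$ independent of $(\xi,\tilde\xi)$. Write $a=\|\xi-\tilde\xi\|$.

### 5.1 Holistic stability analysis

Starting from $l_1=L_{X,0}=0$, define
$$L_{X,t}=\kappa(l_t+L_{X,t-1}+1),\qquad l_{t+1}=L_S(l_t+L_{X,t}+1),$$
$$L_X=\max_{1\le t\le T}L_{X,t},\qquad L_\vartheta=L_C(L_X+1)\sum_{t=1}^T\sum_{k=0}^{t-1}L_S^k .$$
These are the recursions and sums that define the constants in [15]. We avoid the closed form of $L_\vartheta$ given there for $L_S\ne1$, which is misprinted: it tends to $-\infty$ as $L_S\uparrow1$.

**Theorem 5.1 (Stability under perturbation of the whole process).**

*(i) $|\vartheta-\tilde\vartheta|\le\Delta_{L_\vartheta}(Q,\tilde Q)$.*

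*(ii) If (2.2) holds for both laws, then for every $\pi\in\Pi(Q,\tilde Q)$,*
$$\mathbb H_\pi\le\mathbb E_\pi[L_Xa]+\Big(\frac2\beta\,\mathbb E_\pi[L_\vartheta a]\Big)^{1/\nu}.$$

*(iii) Suppose the moduli are $L_Cw$, $L_Sw$ and $L_gw$ with constant $L_C,L_S,L_g$, and compute $L_X,L_\vartheta$ from these constants. Then*
$$|\vartheta-\tilde\vartheta|\le L_\vartheta\,\Delta_{2T+1}(Q,\tilde Q)\le L_\vartheta\,\Delta_{3T+1}(Q,\tilde Q),$$
*and (ii) holds with the weights $L_Xw^{2T-1}$ and $L_\vartheta w^{2T}$.*

*Proof.* *Parts (i) and (ii).* Here $b_t=0$, $a_t\le a$ and $e_0=p_1=0$. Induction in (3.1) gives $p_t\le l_ta$ and $q_t\le L_{X,t}a$. Consequently $e_t\le L_Se_{t-1}+(L_X+1)a$, and so
$$D\le L_Xa,\qquad G\le L_\vartheta a.$$
Apply Theorem 3.1, and for (i) take the infimum over $\pi$.

*Part (iii).* Replacing the constant moduli by their multiples by $w\ge1$ adds one factor $w$ at each step of (3.1). By induction it multiplies $p_t$ by at most $w^{2t-2}$ and $q_t$ by at most $w^{2t-1}$. Hence $D\le L_Xw^{2T-1}a$ and $G\le L_\vartheta w^{2T}a$, and Theorem 3.1 applies again. ∎

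Parts (i) and (iii) contain [15, Theorem 5.1]. In its Theorem 5.3, the second weight is $L_\vartheta+L_\Sigma(L_X+1)$, where $L_\Sigma$ is given by the sum $L_C(T+1+\sum_{t=1}^T\sum_{k=1}^tL_S^k)$. This weight is at least $2L_\vartheta$. For constant moduli one coupling is optimal for both weights, so Part (ii) bounds $\mathbb H_\pi$ by the right-hand side printed there.

### 5.2 Stagewise perturbations

Now let the moduli be constant. Suppose that, for $2\le t\le T$ and all histories $y,y'$,
$$\mathsf d_K\big(Q_t(\cdot\mid y),Q_t(\cdot\mid y')\big)\le L_{Q_t}\|y-y'\|,\qquad \mathsf d_K\big(\tilde Q_t(\cdot\mid y),\tilde Q_t(\cdot\mid y')\big)\le L_{Q_t}\|y-y'\|.\tag{5.1}$$
Put
$$\tau_t=\mathbb E_Q\,\mathsf d_K\big(Q_t(\cdot\mid\xi_{[t-1]}),\tilde Q_t(\cdot\mid\xi_{[t-1]})\big),\qquad\Gamma_t=\prod_{k=t+1}^T(1+L_{Q_k}).$$
The value functions of [15], which are finite there, are defined by $v_{T+1}=0$ and
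$$v_t(s_{t-1},x_{t-1},\xi_{[t]},\zeta_{t-1})=\inf_{x_t\in\mathcal X_t(h_t)}\mathbb E\big[C_t(s_t,x_t,\xi_{[t]},\zeta_t)+v_{t+1}(s_t,x_t,\xi_{[t+1]},\zeta_t)\,\big|\,\xi_{[t]}\big].$$

**Theorem 5.2 (Stability under stagewise perturbations).** *Assume (5.1).*

*(i) $\displaystyle|\vartheta-\tilde\vartheta|\le\sum_{t=1}^TL_\vartheta\Gamma_t\tau_t$.*

*(ii) Let (2.2) hold for both laws. If $\pi$ attains $\Delta_1(Q,\tilde Q)$, or is the coupling constructed below, then*
$$\mathbb H_\pi\le\sum_{t=1}^TL_X\Gamma_t\tau_t+\sum_{t=1}^T\Big(\frac2\beta L_\vartheta\Gamma_t\tau_t\Big)^{1/\nu}.$$

*(iii) Each $v_t$ is Lipschitz continuous in $(s_{t-1},x_{t-1},\xi_{[t]})$, for the sum of the three norms, with modulus*
$$L_{v,t}=\big(L_{C,t}+(1+L_{Q_{t+1}})L_{v,t+1}\big)(1+\kappa)(1+L_S),\qquad L_{v,T+1}=L_{Q_{T+1}}=0.$$

*Proof.* *Parts (i) and (ii).* Given the joint past, draw $(\xi_t,\tilde\xi_t)$ from an optimal coupling of $Q_t(\cdot\mid\xi_{[t-1]})$ and $\tilde Q_t(\cdot\mid\tilde\xi_{[t-1]})$, chosen measurably by (B3). This defines $\pi\in\Pi(Q,\tilde Q)$. The triangle inequality through $\tilde Q_t(\cdot\mid\xi_{[t-1]})$ gives
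$$\mathbb E_\pi a_t\le\mathbb E_\pi a_{t-1}+\mathbb E_\pi\|\xi_t-\tilde\xi_t\|\le(1+L_{Q_t})\,\mathbb E_\pi a_{t-1}+\tau_t .$$
Hence $\Delta_1(Q,\tilde Q)\le\mathbb E_\pi a\le\sum_t\Gamma_t\tau_t$. Apply Theorem 5.1 and the subadditivity of $r\mapsto r^{1/\nu}$.

*Part (iii).* We use backward induction. Take two arguments of $v_t$ with the same $\zeta_{t-1}$, at distance $r$. Then $\|s_t-\tilde s_t\|\le L_Sr$. By (3.2), every feasible $\tilde x_t$ has a feasible $x_t$ within $\kappa(1+L_S)r$, so
$$\|s_t-\tilde s_t\|+\|x_t-\tilde x_t\|+a_t\le(1+\kappa)(1+L_S)r.$$
Use a common $\zeta_t$ and couple the next exogenous values optimally. By (5.1), $\mathbb Ea_{t+1}\le(1+L_{Q_{t+1}})a_t$. The two objectives therefore differ by at most $L_{v,t}r$. Take the infimum over $\tilde x_t$ and exchange the two arguments. ∎

Part (i) is [15, Theorem 5.4(ii)], with $L_{\xi,t}=L_\vartheta\Gamma_t$. Parts (ii) and (iii) are the corrected forms of its Theorems 5.5 and 5.4(i). Parts (i) and (ii) use only the second inequality in (5.1) and do not depend on Part (iii).

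### 5.3 Illustrative examples

The examples show that the corrections are needed. They play no part in the proofs. Unspecified costs, states and noises are zero, and unspecified feasible sets are $[0,1]$. Factors of products are truncated outside the ranges used, so that the Lipschitz conditions hold globally.

**Example 5.1 (Growth for one law is not enough).** Let $T=1$, $C_0=x_0\zeta_0$, $P_0=\delta_0$ and $\tilde P_0=\delta_\epsilon$ with $\epsilon>0$. Under $P$ every feasible trajectory is optimal, so (2.2) holds. Under $\tilde P$, optimality forces $x_0=0$. Thus the two solution sets are at Hausdorff distance $1$, although $\mathsf d_K(P_0,\tilde P_0)=\epsilon$.

**Example 5.2 (The supremum cannot be moved inside the expectation).** Let $T=1$, $s_1=x_0$ and $\xi_1=(\theta,\sigma)$, with $\theta$ uniform on $[0,1]$. Let $\sigma=\epsilon$ under $Q$ and $\sigma=-\epsilon$ under $\tilde Q$. Put
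$$C_1=c\,x_1,\qquad c=d(s_1-\theta,\mathbb Z)+\sigma .$$
For every $x_0$, the variable $c$ is uniform on $[\sigma,\sigma+\frac12]$. So every $x_0$ is optimal, followed by $x_1=\mathbf 1_{\{c<0\}}$.

For any policy put $y=|x_1-\mathbf 1_{\{c<0\}}|$. For all $r\geq0$ its excess cost is $\mathbb E[|c|y]\ge r(\mathbb Ey-4r)$. Taking $r=\mathbb Ey/8$ gives (2.2) for both laws, with $\nu=2$ and $\beta=1/16$.

However, $\mathcal X^*(\omega)=[0,1]\times\{0\}$, whereas $(\tilde\theta,1)\in\tilde{\mathcal X}^*(\tilde\omega)$. Hence $\mathbb E_\pi\mathbb H(\mathcal X^*(\omega),\tilde{\mathcal X}^*(\tilde\omega))\ge1$ for every $\pi$, while $\mathsf d_K(Q,\tilde Q)\le2\epsilon$. Taking $\zeta_0=(\theta,\sigma)$ and $s_1=c$ gives an endogenous version.

**Example 5.3 (One coupling must be used throughout).** Let $\mathcal X_0=\{0\}$ and $f(y)=\sin^2(\pi y/2\epsilon)$. Let $Q_1$ be uniform on $\{0,3\epsilon\}$ and $\tilde Q_1$ uniform on $\{\epsilon,2\epsilon\}$. The *near* pairing moves points by $\epsilon$ and changes $f$ by $1$. The *far* pairing moves them by $2\epsilon$ and preserves $f$.

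(a) Let $T=1$ and $C_1=|x_1-f(\xi_1)|$. Take $L_S=L_g=1$ and
$$L_C=\max\{1,|f(\xi)-f(\tilde\xi)|/|\xi-\tilde\xi|\},$$
extended continuously to the diagonal. Then (2.2) holds with $\beta=\nu=1$. The near pairing is optimal for $\Delta_{L_X}$ and has $\mathbb H_\pi=1$. On the far pairing $L_C=1$, so the first bound in [15, Theorem 5.3] is $O(\epsilon)$.

(b) The second bound in that theorem, for moduli proportional to $w$, also fails. Let $T=2$, let $R$ be large, and put $\eta=R^{-6}$ and $\epsilon=4\eta$. Under both laws, let $\xi_2=R+f(\xi_1)/R$ on an independent event of probability $\eta$, and $\xi_2=0$ otherwise. With $\psi(y)=\min\{1,R(y-R)_+\}$, put
$$s_2=x_1,\qquad g_2=|x_2-\psi(\xi_2)-1|-1,\qquad C_2=\min\{|\xi_2|,R\}\,(|s_2-x_2|+2x_2).$$
The moduli are absolute multiples of $w$. On the rare event, $x_2\ge f(\xi_1)$ and the excess cost is at least $R\big(|x_1-f(\xi_1)|+x_2-f(\xi_1)\big)$. Off it, $x_2$ does not affect the cost. So the optimal $x_1$ is $f(\xi_1)$, and (2.2) holds with $\nu=1$ and $\beta=\eta R$.

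The near pairing, with a common rare event, gives $\Delta_2\le\epsilon+2\eta=3\epsilon/2$. A coupling optimal for $\Delta_2$, as prescribed in [15], thus uses near pairs with probability at least $1/2$, and has $\mathbb H_\pi\ge1/2$. The far pairing gives $\Delta_4\le\Delta_7=O(\eta)$, so the printed bound is $O(1/R)$.

**Example 5.4 (The amplification factor).** Let $T=2$ and $\xi_2=B\xi_1$, where $B$ is an independent variable uniform on $\{0,2\}$. Then $L_{Q_2}=1$ and $\mathbb E[\|\xi_{[2]}\|\mid\xi_1]=\frac32|\xi_1|$. Take $L_S=L_g=\lambda$ with small $\lambda>0$.

(a) If $C_t=\|\xi_{[t]}\|$, then $v_1=\frac52|\xi_1|$. The modulus in [15, Theorem 5.4(i)] has $\max\{1,L_{Q_2}\}$ in place of $1+L_{Q_2}$, and it tends to $2$ as $\lambda\to0$.

(b) Let all costs vanish, so that (2.2) holds for every $\beta$. Put
$$g_1=\max\{-x_1/\lambda,\ x_1-1\},\qquad g_2=\max\{-x_2/\lambda,\ x_2-1-\lambda\min(1,\|\xi_{[2]}\|)\}.$$
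Then $A=1+\lambda$, $\rho=1-\lambda$ and $L_X=\lambda+O(\lambda^2)$. For $Q_1=\delta_0$ and $\tilde Q_1=\delta_{1/2}$ we have $\mathbb H_\pi=3\lambda/4$. The bound in [15, Theorem 5.5] tends to $L_X/2$ as $\beta\to\infty$, which is smaller.

## 6 Concluding remarks

The endogenous, holistic and stagewise estimates all come from inequality (3.3), applied to three couplings. The argument does not distinguish the two uncertainties, so it also covers their simultaneous perturbation. Convexity and the Slater condition are needed only to obtain the distance bound (3.2). The method therefore applies to any nonempty compact constraint sets with closed graph that satisfy (3.2).

## Appendix A. A supplementary result

The following is the classical argument of Derman and Strauch [5]. It serves only to reconcile the two descriptions of policies in [15].

**Proposition A.1 (Feedback rules).** *The value $\vartheta$ is unchanged if only policies of the form $x_t=f_t(h_t)$, $t\ge1$, are admitted.*

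*Proof.* Fix a policy $\boldsymbol x$. By (B2), write the conditional law of $x_t$ given $h_t=h$ as the law of $f_t(h,U_t)$, with independent uniform variables $U_t$ that are independent of $\omega$. Composing with $\mathrm{pr}_t$, we may assume that $f_t(h,u)\in\mathcal X_t(h)$ everywhere. Run these rules from the same $x_0$.

In both systems, the conditional law of $(\zeta_t,\xi_{t+1})$ given $(h_t,x_t)$ is $P_t\otimes Q_{t+1}(\cdot\mid\xi_{[t]})$. By induction, $(h_t,x_t,\zeta_t)$ has the same law in both, so the expected costs agree. By Fubini's theorem, some fixed value of $U$ gives a feedback policy of cost at most $J(\boldsymbol x)$. ∎

## Appendix B. Existing results used

**(B1) Measurable minimizers** [1, Theorem 18.19]. Let $K$ be a measurable set-valued map with nonempty compact values in $\mathbb R^n$. Let $f(h,y)$ be measurable in $h$ and continuous in $y$. Then $\arg\min_{y\in K(h)}f(h,y)$ has a measurable selection. This applies to $\mathcal X_t$, since a map between Euclidean spaces with closed graph is measurable.

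**(B2) Randomization** [8, Lemma 3.22]. For every probability kernel $K$ from a measurable space to $\mathbb R^n$, there is a measurable map $\phi$ such that $\phi(h,U)$ has law $K(h,\cdot)$ for every $h$, where $U$ is uniform on $[0,1]$.

**(B3) Optimal couplings** [14, Theorem 4.1 and Corollary 5.22]. Any two probability measures on $\mathbb R^n$ have a coupling that minimizes $\mathbb E\|Y-\tilde Y\|$. If the measures depend measurably on a parameter, the coupling can be chosen to do so as well.
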